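# Metric-Fair Active Learning with Near-Optimal Sample Complexity and an Imperfectly Fair Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Cui and Wang (2022) studied efficient active learning of $t$-sparse halfspaces under isotropic log-concave marginals and adversarial noise. The output must have error at most $\epsilon$ and may treat at most an $\alpha$ fraction of pairs unfairly. Their theorem assumes a perfectly fair target and uses $\tilde O(t/\alpha^2+t/\epsilon)$ instances. They asked whether the assumption can be relaxed, and whether $1/\alpha^2$ can be reduced to $1/\alpha$. We answer both questions affirmatively. Our polynomial-time algorithm uses $\tilde O(t/\alpha+t/\epsilon)$ instances, allows the target a fairness error of $\tilde\Omega(\alpha^{3/2})$, and has label complexity independent of $\alpha$. A lower bound shows that this sample complexity is optimal up to logarithmic factors. A second algorithm uses $\tilde O(d/\alpha+t/\epsilon)$ instances in dimension $d$ and allows the target a nearly optimal fairness error of $\Omega(\alpha/\log^2\frac1\alpha)$.

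## 1. Introduction

In lending, hiring and medicine, records of individuals are far cheaper than reliable labels. Active learning exploits this gap by choosing which records to label. The same applications call for individual fairness: people who are close in a task-specific metric should receive close scores (Dwork et al., 2012).

Shen et al. (2022) combined these goals for halfspaces. They concluded with two questions, one on approximately fair targets and one on a sample complexity proportional to $1/\alpha$. To our knowledge both have remained open. One obstacle is that adversarially corrupted labels locate the target only to within the noise rate. When $\alpha\ll\epsilon$, any further precision needed for fairness must come from unlabeled data and the metric.

### 1.1. Formal setup

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $\mu$ on $\mathbb R^d$, and let $\mathrm{err}_D(w)=\Pr(\mathrm{sign}(w\cdot x)\ne y)$. The learner draws instances and may request their labels. The numbers of draws and requests are its *sample complexity* and *label complexity*. It can also evaluate a symmetric measurable function $\zeta:\mathbb R^d\times\mathbb R^d\to[0,\infty]$, for example a metric.

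**Definition 1** (Fairness error). For $w\in\mathbb R^d$, let
$$f(w)=\Pr_{(x,x')\sim\mu\times\mu}\big(|w\cdot(x-x')|>\zeta(x,x')\big).$$

Shen et al. take $\zeta\le1$ and remark that other bounded ranges can be handled. A larger range is in fact needed. For isotropic $\mu$, a unit vector has $\mathbb E(w\cdot(x-x'))^2=2$, so it cannot be perfectly fair when $\zeta\le1$. Our bounds do not depend on the range of $\zeta$.

**Definition 2** (Correct and fair output). Given a unit target $w^*$, a vector $\hat w$ is *$(\epsilon,\alpha)$-correct and fair* if
$$\mathrm{err}_D(\hat w)\le\epsilon,\qquad f(\hat w)\le\alpha,\qquad \|\hat w\|_2\le1,\qquad \|\hat w-w^*\|_2\le\epsilon .$$

The last condition prevents a learner from obtaining fairness by scaling all scores towards zero. The output of Shen et al. likewise lies in the unit ball, within $O(\epsilon)$ of $w^*$.

### 1.2. Main results

We keep the three assumptions of Shen et al.

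**Assumption 1.** $\mu$ is isotropic and log-concave.

**Assumption 2.** A unit vector $w^*$ satisfies $\mathrm{err}_D(w^*)\le\eta$.

**Assumption 3.** $w^*$ has at most $t$ nonzero entries, where $t\le d$ is known.

They further require $f(w^*)=0$. We write $\nu=f(w^*)$ and allow it to be positive. The next two statements are under Assumptions 1–3 with $\eta\le O(\epsilon)$.

**Theorem 3** (Theorem 8, informal). *If $\nu\le O(\alpha^{3/2}/\log^4\frac1\alpha)$, a correct and fair vector can be found in polynomial time from $\tilde O(t/\alpha+t/\epsilon)$ instances and $t\cdot\mathrm{polylog}(d,\frac1\epsilon)$ labels.*

**Theorem 4** (Theorem 9, informal). *With $\tilde O(d/\alpha+t/\epsilon)$ instances and the same number of labels, it suffices that $\nu\le O(\alpha/\log^2\frac1\alpha)$.*

**Theorem 5** (Theorem 10, informal). *Every learner needs $\tilde\Omega(t/\alpha)$ instances, even if $\nu=0$, the metric is known, and labels and computation are free.*

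The term $t/\epsilon$ is necessary even without fairness (Long, 1995), so Theorem 3 determines the sample complexity up to logarithmic factors. The condition in Theorem 4 cannot be relaxed beyond $\nu\le\alpha$. Indeed, if $\zeta$ vanishes on $A\times A$ and is infinite on all other distinct pairs, then every nonzero vector has fairness error $\mu(A)^2$.

*Table 1. Comparison under Assumptions 1–3 with $\eta=O(\epsilon)$.*

| Work | Allowed $\nu$ | Instances | Labels |
|---|---|---|---|
| Zhang (2018) | no fairness guarantee | $\tilde O(t/\epsilon)$ | $t\,\mathrm{polylog}(d,\frac1\epsilon)$ |
| Shen et al. (2022) | $0$ | $\tilde O(t/\alpha^2+t/\epsilon)$ | $t\,\mathrm{polylog}(d,\frac1\epsilon,\frac1\alpha)$ |
| Theorem 8 | $\tilde\Omega(\alpha^{3/2})$ | $\tilde O(t/\alpha+t/\epsilon)$ | $t\,\mathrm{polylog}(d,\frac1\epsilon)$ |
| Theorem 9 | $\Omega(\alpha/\log^2\frac1\alpha)$ | $\tilde O(d/\alpha+t/\epsilon)$ | $t\,\mathrm{polylog}(d,\frac1\epsilon)$ |
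| Theorem 10 (lower bound) | $0$ | $\tilde\Omega(t/\alpha)$ | unlimited |

### 1.3. Overview of our techniques

We use labels once, to get near $w^*$. We then repair fairness without labels.

**1) Step sizes determined by degrees.** A pair that $w$ treats unfairly and $w^*$ treats fairly gives a Perceptron direction towards $w^*$. We shrink $w$ slightly before testing it, which confines the pairs giving little progress to a small *two-dimensional* box. An individual treated unfairly against a $p$ fraction of the population then supplies directions of relative margin $\sqrt p$. Hence $\tilde O(t/p)$ updates of this kind suffice, either to reach fairness or to halve the distance to $w^*$. To see these degrees, we compare each sampled individual with many others, whereas earlier work uses a matching.

**2) One pool for each degree.** A test for degree $p$ on $n$ instances fails with probability $\exp(-\tilde\Omega(n\alpha/p))$. We give each dyadic $p$ its own pool. Conditionally on the other pools, an iterate is described by the $\tilde O(t/p)$ pairs taken from this pool. The factors $1/p$ cancel in the union bound, leaving $n=\tilde O(t/\alpha)$.

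**3) Cuts from a deep point.** When $\nu$ is close to $\alpha$, the pairs on which $w^*$ is unfair can reverse an average update. We instead compute a point of Tukey depth $\Omega(1/\log^2\frac1\alpha)$ among the violated differences, and use it as the normal of a cutting plane.

### 1.4. Roadmap

Section 2 reviews earlier work and Section 3 contains preliminaries. Section 4 describes the algorithms, Section 5 states their guarantees, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Related Works

**Fairness.** Metric fairness is due to Dwork et al. (2012). Yona and Rothblum (2018) introduced its approximate form and proved generalization bounds through matchings. Their efficient learner is distribution-free, but it is passive and competes with a relaxed benchmark. The closest work to ours is Shen et al. (2022), whose problem we adopt. Our proofs do not use their surrogate loss or its analysis. Active learning under group fairness constraints is a separate problem, studied for instance by Camilleri et al. (2023).

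**Active learning.** Margin-based learning was introduced by Balcan et al. (2007), made robust by Awasthi et al. (2017), and made attribute-efficient with polylogarithmic label complexity by Zhang (2018). Our label bound is inherited from Zhang's algorithm. The contribution here is that fairness adds nothing to it. Stagewise online optimization with a $p$-norm regularizer and hard thresholding follows Zhang et al. (2020) and Shen (2021).

**Tools.** Our counting argument is a conditional form of sample compression (Littlestone and Warmuth, 1986). The statistical benefit of using all pairs is familiar from ranking (Clémençon et al., 2008). Outlier removal with a volume potential goes back to Blum et al. (1998) and Dunagan and Vempala (2004). Diakonikolas, Kane and Ma (2026) use two moments to learn halfspaces on subpopulations of a log-concave distribution, losing a polylogarithmic factor in error. Theorem 9 is in a similar spirit, but each of our constraints has its own arbitrary threshold $\zeta(x,x')$.

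## 3. Preliminaries

Throughout, $\epsilon,\alpha,\delta\in(0,\frac12)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The operator $\mathrm P_t$ keeps the $t$ largest entries of a vector in magnitude. We use real arithmetic, and count convex minimization and eigendecomposition as polynomial-time operations. Standard results are stated as Facts 1–6 in Appendix E.

**Lemma 6** (Zhang, 2018, Theorem 1 and its proof). *Let $\gamma\le\frac18$. Suppose Assumptions 1–3 hold with $\eta\le c\gamma$. With probability $1-\delta$, a polynomial-time algorithm returns a $t$-sparse unit vector $w_0$ with $\|w_0-w^*\|_2\le\gamma$. It uses $O(t\log^3\frac d{\gamma\delta}\log\frac1\gamma)$ labels and $O(\frac t\gamma\log^3\frac d{\gamma\delta})$ instances.*

The instance count follows from a Chernoff bound, since the $j$-th sampling band of that algorithm has mass $\Omega(2^{-j})$.

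For a pair $(x,x')$, write $u=x-x'$. The pair is *flagged by $w$* if $(1-\gamma)|w\cdot u|>\zeta(x,x')$, and *exceptional* if $|w^*\cdot u|>\zeta(x,x')$. If a pair is flagged and not exceptional, then $g=\mathrm{sign}(w\cdot u)\,u$ satisfies $g\cdot(w-w^*)\ge|w\cdot u|-\zeta(x,x')$. Therefore
$$g\cdot(w-w^*)=|(w-w^*)\cdot u|>\gamma|w\cdot u|\ge\gamma|w^*\cdot u|.\tag{1}$$

**Lemma 7.** *If $\rho\in(0,1)$ and $\|w-w^*\|_2\le\gamma\rho^2/8$, then $f((1-\gamma)w)\le\nu+\rho$.*

*Proof.* By (1), a flagged pair that is not exceptional has $|w^*\cdot u|\le\rho/4$ or $|(w-w^*)\cdot u|>\gamma\rho/4$. The first event has probability at most $\rho/2$ by Fact 1. The second has probability at most $\rho^2/2$ by Chebyshev's inequality. ∎

## 4. Main Algorithms

Both learners have the following form, with $\gamma=c_1\epsilon$ for a small absolute constant $c_1\le\frac15$.

1. Compute $w_0$ by Lemma 6, with failure probability $\delta/3$.
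2. Run a repair routine (Algorithm 1 or 2) independently $\lceil\log_2(3/\delta)\rceil$ times, with $\alpha/2$ in place of $\alpha$.
3. Draw $O(\frac1\alpha\log\frac1\delta)$ fresh pairs. Choose a returned vector that is within $4\gamma$ of $w_0$ and is unfair on at most a $3\alpha/4$ fraction of these pairs. Output its projection onto the unit ball.

A routine aborts if one of its steps cannot be carried out.

### 4.1. Hyper-parameter setting

Let $L=\lceil\log_2(8/\alpha)\rceil$. The constants $K,K_1,\kappa_1,C_1$ are described in Appendix A. Algorithm 1 uses
$$n=\lceil KdL^3/\alpha\rceil,\qquad L_0=2\ln(48/\alpha),\qquad\lambda_0=1/(8\pi e^2C_1^2).$$

In Algorithm 2, $n\ge4$ is the least power of two with $n\ge KtL\ln^4(nd)/\alpha$, and
$$\Lambda=\ln(nd),\qquad\beta=\frac{\alpha}{16L},\qquad T=K_1t\Lambda^3,\qquad\lambda=\frac{\kappa_1}{\Lambda^2},\qquad q=\ln(8d).$$
A *level* is a number $p\in\{2^{-1},\dots,2^{-L}\}$. Each level has the integer parameters
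$$k=\frac{np}{32},\qquad s=\Big\lceil\frac{\beta}{512p^2}\Big\rceil,\qquad m=\Big\lceil\frac{512sp}{\beta}\Big\rceil,\qquad B=\Big\lceil\frac{n\beta}{sp}\Big\rceil .$$

### 4.2. Fairness repair for general halfspaces

**Algorithm 1.** Draw $n$ independent pairs and set $z_i=(x_i-x_i')/\sqrt2$. Run at most $Kd^2L$ steps of the ellipsoid method on the ball of radius $2\gamma$ around $w_0$. Separate a query outside this ball in the usual way. Treat a query $w$ inside it as follows.

1. If $w$ flags at most $\alpha n/2$ pairs, return $(1-\gamma)w$.
2. Let $\varsigma$ be the more frequent sign of $w\cdot z_i$ among the flagged pairs. Let $Q$ index the flagged pairs of that sign, and fix $N=|Q|$.
3. Let $\bar z$ be the mean of $(z_i)_{i\in Q}$, and put
$$S=\frac1N\sum_{i\in Q}(z_i-\bar z)(z_i-\bar z)^\top,\qquad M=(S^{-1}-\lambda_0^{-1}I)_+,$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. If some $i\in Q$ has $(z_i-\bar z)^\top M(z_i-\bar z)>4L_0$, delete it and repeat this step with the same $N$.
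4. Keep the halfspace $\{w':\varsigma\bar z\cdot(w-w')\ge0\}$.

### 4.3. Fairness repair for sparse halfspaces

The *pool* of level $p$ consists of $B$ blocks of $m$ *hubs* each, together with $n$ *leaves* shared by all blocks. All these points are independent draws from $\mu$.

To test $w$, process each block separately and scan its hubs in order. Accept a hub if it forms flagged pairs with at least $k$ leaves not yet taken in this block, and let it take the first $k$ of them. Once $s$ hubs are accepted, the block is *full* and its scan stops.

The level *fires at $w$* if at least $B/2$ blocks are full. In that case, $E_p(w)$ is the set of hub–leaf pairs taken in the full blocks.

**Algorithm 2.** Set $\bar w=w_0$. For $r=\gamma,\gamma/2,\dots,\gamma2^{1-2L}$, run the following phase.

1. Draw a fresh pool for every level. Set
$$W=\{w:\|w-\bar w\|_2\le r,\ \|w-\bar w\|_1\le\sqrt{2t}\,r\},\qquad\Phi(w)=\tfrac{q-1}2\|w-\bar w\|_{q/(q-1)}^2 .$$
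2. For $i=1,2,\dots$, while $\sum_{j<i}p_j<T$:
   - Let $w_i$ minimize $\Phi(w)+\lambda r\sum_{j<i}\sqrt{p_j}\,g_j\cdot w$ over $W$.
   - If no level fires at $w_i$, return $(1-\gamma)w_i$.
   - Let $p_i$ be the largest firing level. Draw $(x,x')$ uniformly from $E_{p_i}(w_i)$ and set $g_i=\mathrm{sign}(w_i\cdot(x-x'))(x-x')$.
3. Give each point $w_i/\|w_i\|_2$ weight $p_i$. Choose one of these points, $v$, with more than half of the total weight within distance $r/25$. Set $\bar w=\mathrm P_t(v)/\|\mathrm P_t(v)\|_2$.

If all $2L$ phases finish, return $(1-\gamma)\bar w$.

## 5. Performance Guarantees

**Theorem 8** (Main result). *There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions 1–3 hold, $\eta\le c_0\epsilon$, and $\nu\le c_0\alpha^{3/2}/\log^4\frac1\alpha$. With probability $1-\delta$, the learner using Algorithm 2 outputs an $(\epsilon,\alpha)$-correct and fair vector in polynomial time. Its label complexity is $O(t\log^3\frac d{\epsilon\delta}\log\frac1\epsilon)$, and its sample complexity is*
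$$O\Big(\frac t\alpha\log^4\frac d\alpha\,\log^3\frac1\alpha\,\log\frac1\delta+\frac t\epsilon\log^3\frac d{\epsilon\delta}\Big).$$

The label bound displayed by Shen et al. has $\alpha$ in place of $\epsilon$ inside the cubed logarithm, and an extra factor $\log d$. Their Proposition 18 requires $\Omega(t\log^3(n_kd/\delta_k))$ labels in phase $k$, where $n_k=\Omega(2^k)$. The sum of these requirements is at least our count, up to a constant.

**Theorem 9.** *Suppose Assumptions 1–3 hold, $\eta\le c_0\epsilon$, and $\nu\le c_0\alpha/\log^2\frac1\alpha$. The learner using Algorithm 1 has the same guarantee and label complexity as in Theorem 8, with sample complexity*
$$O\Big(\frac d\alpha\log^3\frac1\alpha\,\log\frac1\delta+\frac t\epsilon\log^3\frac d{\epsilon\delta}\Big).$$

**Theorem 10.** *For each $c_0\in(0,1)$ there is $c>0$ such that the following holds whenever $t\ge2$, $d\ge t+3$, $\alpha\le c$ and $\epsilon\le c/\log\frac1\alpha$. For some metric $\zeta$, known to the learner, at least $ct/(\alpha\log^7\frac1\alpha)$ instances are needed to output an $(\epsilon,\alpha)$-correct and fair vector with probability $3/4$ on every $(D,w^*)$ satisfying Assumptions 1–3 with $\eta\le c_0\epsilon$ and $\nu=0$.*

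### 5.1. Proof of Theorems 8 and 9

Appendices B and C prove the following proposition. Appendix D proves Theorem 10.

**Proposition 11.** *Let $w_0$ be a $t$-sparse unit vector with $\|w_0-w^*\|_2\le\gamma\le\frac18$. For a small enough absolute constant $c_2$, suppose $\nu\le c_2\alpha/L^2$ (for Algorithm 1) or $\nu\le c_2\alpha^{3/2}/L^4$ (for Algorithm 2). Then, with probability at least $\frac12$, the routine returns $v$ with $f(v)\le\alpha$ and $\|v-w_0\|_2\le4\gamma$.*

Suppose Lemma 6 succeeds. With probability $1-\delta/3$, some run returns a vector within $4\gamma$ of $w_0$ with fairness error at most $\alpha/2$. By Chernoff bounds, with probability $1-\delta/3$ the final test accepts every such candidate and rejects every candidate with fairness error above $\alpha$.

Projection onto the unit ball increases neither $f$ nor the distance to $w^*$. Thus $f(\hat w)\le\alpha$ and $\|\hat w-w^*\|_2\le5\gamma\le\epsilon$. Fact 1 gives $\mathrm{err}_D(\hat w)\le\eta+C\gamma\le\epsilon$.

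Only Lemma 6 uses labels. One run of Algorithm 1 draws $2n$ instances. One run of Algorithm 2 draws $O(L^2n)$ instances by (2) below, and $\Lambda=O(\log\frac d\alpha)$. Each of its phases makes at most $32T/\alpha$ updates. The complexity bounds follow. ∎

## 6. Conclusion and Future Works

Approximate metric fairness adds $\tilde\Theta(t/\alpha)$ instances and no labels to the cost of learning sparse halfspaces in this model, and it does not require a perfectly fair target. We do not obtain tolerance $\tilde\Omega(\alpha)$ and sample complexity $\tilde O(t/\alpha)$ simultaneously when $t\ll d$. Also, as in Shen et al., the output need not be sparse or have norm exactly one. Whether these gaps can be closed in polynomial time is open.

## A. Notation and Reserved Parameters

The constant $C_1$ comes from Fact 2, and $a=1/(320C_1)$. The other constants are fixed in this order: $\kappa_0$ and $\kappa_1$ small, $K_1$ large, $K$ large, and then $c_2$ and $c_0$ small. Generic constants $C,c$ in Appendices B and C do not depend on these choices.

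For a level $p$ of Algorithm 2, put $Z=n\beta/p$. Since $\beta\le\alpha/16<p\le\frac12$, we have $1\le sp/\beta\le1/\beta\le n$. The definitions then give
$$Bm\le1026n,\quad Bs\ge Z,\quad ks\ge2^{-14}Z,\quad n\beta\ge Kt\Lambda^4/16,\quad k\ge K\Lambda^4/512.\tag{2}$$
Also $q\le\Lambda$ and $L\le2\Lambda$.

If the level fires, then $|E_p(w)|\ge Bsk/2\ge n^2\beta/64$. A hub lies in at most $k$ of these pairs, and a leaf lies in at most one pair per full block. Hence
$$\text{each pool point lies in at most a }2^{14}/Z\text{ fraction of }E_p(w).\tag{3}$$

## B. Fairness Guarantee for Sparse Halfspaces

Fix a phase and condition on the past. Suppose $\|\bar w-w^*\|_2\le r$. Both vectors are $t$-sparse, so $w^*\in W$.

Call $w$ *far* if its distance $\Delta(w)$ from the line $\mathbb Rw^*$ exceeds $r/100$. Define
$$R_p(w)=\{u:\ |w\cdot u|\le a\sqrt p,\ \ |(w-w^*)\cdot u|\le ar\sqrt p\}.$$
For far $w$, this is a cylinder over a parallelogram of area $4a^2rp/\Delta(w)\le400a^2p$. By Fact 2 in dimension two,
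$$\mu\{x':x-x'\in R_p(w)\}\le p/256\quad\text{for every }x.\tag{4}$$

### B.1. Testing a fixed vector

Fix $w$, and let $\deg(x)=\mu\{x':(x,x')\text{ is flagged}\}$. Let $\Gamma(x)$ be the set of $x'$ such that $(x,x')$ is flagged and $\deg(x')\le\deg(x)$. Put
$$H_p=\{x:\ p<\deg(x)\le2p,\ \ \mu(\Gamma(x))\ge\deg(x)/4\}.$$
Call $p$ *heavy for $w$* if $\mu(H_p)\ge\beta/p$.

**Lemma 12.** *If $f((1-\gamma)w)>\alpha$, then some level is heavy for $w$.*

*Proof.* Write $F=f((1-\gamma)w)=\mathbb E\deg(x)$. By symmetry, $\mathbb E\,\mu(\Gamma(x))\ge F/2$. Points of degree at most $2^{-L}$ contribute at most $\alpha/8<F/8$ to this expectation. Points with $\mu(\Gamma(x))<\deg(x)/4$ contribute at most $F/4$. Thus $\sum_p2p\,\mu(H_p)\ge\alpha/8=2L\beta$, and there are $L$ levels. ∎

**Lemma 13.** *There is an absolute constant $c_3>0$ such that, for fixed $w$ and $p$, the following holds with probability at least $1-e^{-c_3Z}$. After any change of at most $c_3Z$ hubs and $c_3Z$ leaves of the pool:*

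*(i) if $p$ is heavy for $w$, then it fires at $w$;*

*(ii) if $w$ is far and $p$ fires at $w$, then at most half of the pairs in $E_p(w)$ have difference in $R_p(w)$.*

*Proof.* (i) Let $\sigma=\lceil\beta/(64p^2)\rceil$, so that $s=\lceil\sigma/8\rceil$. Expose the hubs of one block in order, collecting up to $\sigma$ *witnesses*. Let $U$ be the union of $\Gamma(x)$ over the $j<\sigma$ witnesses found so far. A new hub $x$ is a witness if $x\in H_p$ and $\mu(\Gamma(x)\cap U)\le p/8$. Its *private set* $\Gamma(x)\setminus U$ then has mass at least $p/8$. The private sets of a block are disjoint.

We have $\mu(U)\le2pj$, and every point of $U$ has degree at most $2p$. Therefore
$$\int\mu(\Gamma(x)\cap U)\,d\mu(x)\le\int_U\deg\,d\mu\le4p^2j.$$
By Markov's inequality, the next hub is a witness with conditional probability at least $\beta/p-32pj\ge\beta/(2p)$. Since $m\beta/(2p)\ge32\sigma$, a Chernoff bound shows that the block has $\sigma$ witnesses except with probability $e^{-4\sigma}$. The blocks are independent. So at least $3B/4$ of them have $\sigma$ witnesses, except with probability $2^Be^{-\sigma B}\le e^{-Z/4}$.

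Now expose the leaves. Call a witness *rich* if its private set contains at least $2k$ leaves. The expected number is at least $4k$. Applying a Chernoff bound to the union of their private sets, a given collection of $\lceil\sigma/2\rceil$ witnesses in one block contains no rich witness with probability at most $e^{-k\sigma/4}$. Hence every block with $\sigma$ witnesses has more than $\sigma/2$ rich ones, except with probability $B2^\sigma e^{-k\sigma/4}\le e^{-ks/8}$.

Next make the changes, with $c_3\le2^{-17}$. By (2), at most $8c_3Z/\sigma\le B/4$ blocks have more than $\sigma/8$ changed hubs. Thus at least $B/2$ blocks have more than $\sigma/2$ rich witnesses and at most $\sigma/8$ changed hubs.

Suppose one of these blocks is not full. It accepts at most $s-1<\sigma/8$ hubs, so more than $\sigma/4$ rich witnesses are unchanged and rejected. For each of them, more than $k$ of its private leaves were taken or changed. This gives $k\sigma/4<k\sigma/8+c_3Z$, contradicting $ks\ge2^{-14}Z$.

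(ii) Condition on the hubs and fix $s$ hubs in one block. By (4), the expected number of leaves $x'$ with $x-x'\in R_p(w)$ for one of these hubs $x$ is at most $nsp/256=ks/8$. This number is at most $ks/4$ for all choices simultaneously, except with probability $Bm^se^{-ks/24}\le e^{-ks/48}$.

The $ks$ pairs of a full block have distinct leaves. So the pairs with unchanged endpoints and difference in $R_p(w)$ form at most a quarter of $E_p(w)$. By (3), the pairs with a changed endpoint form at most a $2^{15}c_3\le\frac14$ fraction.

By (2), the three failure probabilities sum to at most $e^{-c_3Z}$ for a small enough $c_3$. ∎

### B.2. Reusing the pools

**Lemma 14.** *With probability at least $1-1/n$, conclusions (i) and (ii) of Lemma 13 hold for the actual pools, at every level and every iterate of the phase.*

*Proof.* Realize the random choice at time $i$ by an independent uniform variable. Fix $p$, and condition on all these variables and on the pools of the other levels. Since $\sum_ip_i\le2T$, the phase makes at most $32T/\alpha\le n$ updates. At most $N_p=\lfloor2T/p\rfloor$ of them use level $p$.

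A *script* consists of a number $i_0\in\{0,\dots,n\}$ and at most $N_p$ triples (time, hub index, leaf index) with distinct times. There are at most $(n+1)(1+1026n^3)^{N_p}\le e^{CN_p\Lambda}$ scripts.

A script defines a vector by replaying $i_0$ updates. At a listed time, use the listed pair of the level-$p$ pool, with weight $p$. At any other time, follow the algorithm with level $p$ disabled, doing nothing if no other level fires. By induction on time, every actual iterate is defined by some script.

The vector defined by a fixed script depends on the level-$p$ pool only through the listed points. Replace these points by independent copies. The resulting pool has the original law and is independent of the vector. The actual pool differs from it in at most $N_p$ hubs and $N_p$ leaves.

By (2), $N_p\Lambda\le32(K_1/K)Z$. For large $K$, Lemma 13 therefore applies. The union bound over scripts costs at most $e^{CN_p\Lambda-c_3Z}\le e^{-c_3Z/2}\le n^{-2}$. Finally, sum over the $L\le n$ levels. ∎

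**Lemma 15.** *There is $\tau\le CL$ such that, with probability at least $1-1/(16L)$, every pool satisfies the following.*

*(a) All its points have $\|x\|_\infty\le4\Lambda$.*

*(b) At most $CL^2n^2\nu$ of its hub–leaf pairs are exceptional.*

*(c) For all $v$ with $\|v\|_2\le1$ and $\|v\|_1\le\sqrt{2t}$, we have $\sum_{x\in\mathrm{pool}}(|v\cdot x|-\tau)_+\le2^{-21}an\beta$.*

*Proof.* A pool has at most $1027n$ points. Part (a) follows from Fact 1 and a union bound. Part (b) is Markov's inequality, with failure probability $1/(32L^2)$ per pool.

For (c), take a $\frac12$-net of the unit sphere on each support of size $\min(2t,d)$, and let $\mathcal N$ be the union of these nets. Then $|\mathcal N|\le(5d)^{2t}$, and $v\in4\,\mathrm{conv}(\mathcal N)$ by Fact 3. For $v'\in\mathcal N$, Fact 1 gives
$$\mathbb E\exp\big(\tfrac12(|v'\cdot x|-\tau/4)_+\big)\le1+e^{1-\tau/4}.$$
Apply the exponential Markov inequality, a union bound over $\mathcal N$, and convexity in $v$. With probability $1-n^{-2}$, the sum in (c) is at most $C(ne^{-\tau/4}+t\Lambda)$ for all $v$. Since $\beta\ge e^{-2L}$, the claim follows from (2) when $\tau/L$ and $K$ are large enough constants. ∎

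### B.3. Progress in one phase

**Lemma 16.** *With probability at least $1-1/(4L)$, the phase either returns a vector with fairness error at most $\alpha$, or ends with $\|\bar w-w^*\|_2\le r/2$.*

*Proof.* Work on the events of Lemmas 14 and 15. If no level fires at an iterate, then no level is heavy for it, and Lemma 12 gives the first alternative. Otherwise the loop ends with $T':=\sum_ip_i\in[T,2T]$.

Let $G_i=g_i\cdot(w_i-w^*)/r$, and let $\bar G_i$ be its average over $E_{p_i}(w_i)$.

*The average gain.* By Lemma 15(b), the exceptional pairs form a fraction $\omega\le CL^3\nu/\alpha\le\frac14$ of this set. The vector $v=(w_i-w^*)/(2r)$ is admissible in Lemma 15(c), and
$$|v\cdot(x-x')|\le2\tau+(|v\cdot x|-\tau)_++(|v\cdot x'|-\tau)_+ .$$
By (3), the exceptional pairs therefore contribute to $\bar G_i$ an amount of absolute value at most
$$4\tau\omega+2^{15}\cdot2^{-21}a\,p_i\le Cc_2\sqrt\alpha+\frac{ap_i}{64}\le\frac{a\sqrt{p_i}}{32}.$$

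By (1), every other pair has $G_i>0$. Since $r\le\gamma$, (1) also gives $G_i>a\sqrt{p_i}$ when the difference of such a pair lies outside $R_{p_i}(w_i)$. If $w_i$ is far, Lemma 14 shows that this happens for at least a quarter of all pairs. Thus
$$\bar G_i\ge a\sqrt{p_i}\,\big(\tfrac14\mathbf 1\{w_i\text{ is far}\}-\tfrac1{32}\big).\tag{5}$$

*The total gain.* We have $\Phi(w^*)\le qtr^2$ and $\|g_i\|_q\le e\|g_i\|_\infty\le8e\Lambda$. Apply Fact 4 to the vectors $\lambda r\sqrt{p_i}\,g_i$ and divide by $\lambda r^2$. This gives
$$\sum_i\sqrt{p_i}\,G_i\le\frac{t\Lambda}\lambda+C\lambda\Lambda^2T=\Big(\frac1{\kappa_1K_1}+C\kappa_1\Big)T\le\frac{aT}{32}.\tag{6}$$

*The fluctuation.* For this estimate, condition only on pools satisfying Lemma 15(a). Then $|G_i|\le16\sqrt{2t}\,\Lambda$. The sum $\sum_i\sqrt{p_i}(\bar G_i-G_i)$, stopped when the loop ends, is a martingale of variance at most $Ct\Lambda^2T$. By Chebyshev's inequality, it exceeds $aT/32$ with probability at most $C/(K_1\Lambda)\le1/(16L)$.

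Outside this event, (5) and (6) show that the far iterates have total weight at most $3T'/8$.

*The new center.* Every iterate has norm at least $7/8$ and makes an acute angle with $w^*$. If it is not far, its normalization is within $\sqrt2\,\Delta(w_i)/\|w_i\|_2\le r/50$ of $w^*$. These normalizations carry more than half of the weight. So the point $v$ in Step 3 exists, and every valid choice is within $r/25+r/50$ of $w^*$.

Thresholding and normalization are nearest-point maps onto sets containing $w^*$, so each at most doubles the distance to $w^*$. The new center is therefore within $12r/50<r/2$ of $w^*$. The total failure probability is at most $1/n+1/(8L)\le1/(4L)$. ∎

*Proof of Proposition 11 for Algorithm 2.* With probability at least $\frac12$, Lemma 16 holds in every executed phase. A vector returned inside a phase then has fairness error at most $\alpha$. If all phases finish, then $\|\bar w-w^*\|_2\le\gamma2^{-2L}\le\gamma\alpha^2/64$, and Lemma 7 with $\rho=\alpha/2$ gives the same conclusion. In both cases the output is $(1-\gamma)w$ with $\|w-w^*\|_2\le2\gamma$, so it lies within $4\gamma$ of $w_0$. ∎

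## C. Fairness Guarantee for General Halfspaces

Put $\kappa=\kappa_0/L^2$ and $\rho=\kappa\alpha/16$. We may assume $\nu\le\rho$. The vectors $z_i$ are independent, isotropic and log-concave.

A *cylinder* is a set $\{z:\|Az-b\|_2\le1\}$ where $A$ has at most $L_0+1$ rows. By Fact 5, cylinders have VC dimension $O(dL)$, and the sets of pairs flagged by a vector have VC dimension $O(d)$. With probability at least $\frac12$, the conclusion of Fact 6 holds together with the following two statements.

- **(A)** For every $w$, the true and empirical fractions $P,\hat P$ of flagged pairs satisfy $P\le\frac32\hat P+\rho$ and $\hat P\le\frac32P+\rho$.
- **(B)** Every cylinder containing at least $\alpha n/16$ of the $z_i$ has probability at least $\alpha/48$.

We work on this event. In Step 2 of Algorithm 1, $N\ge\alpha n/4$.

**Lemma 17.** *Step 3 of Algorithm 1 is well defined and ends with $|Q|\ge N/2$.*

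*Proof.* Consider any $Q$ with $|Q|\ge N/2$. Its matrix $S$ is invertible, because (B) prevents its points from lying in a hyperplane.

Take $j\le L_0+1$ eigenvalues $\lambda_1,\dots,\lambda_j<\lambda_0$ of $S$, with orthonormal eigenvectors $e_1,\dots,e_j$. By Markov's inequality, at least $N/4$ points of $Q$ lie in the cylinder
$$\Big\{z:\ \sum_{l\le j}(e_l\cdot(z-\bar z))^2/\lambda_l\le4j\Big\}.$$
A ball of radius $2\sqrt j$ in $\mathbb R^j$ has volume at most $(8\pi e)^{j/2}$. By Fact 2, the cylinder has probability at most $\prod_l(\lambda_l/(e\lambda_0))^{1/2}$. Statement (B) now yields
$$j+\sum_{l\le j}\ln(\lambda_0/\lambda_l)\le L_0.\tag{7}$$
In particular, $j=\lfloor L_0\rfloor+1$ is impossible. So (7) applies to the full list of eigenvalues below $\lambda_0$.

Let $\psi(x)=\ln(x/\lambda_0)+1-x/\lambda_0$ for $0<x\le\lambda_0$, and $\psi(x)=0$ for $x>\lambda_0$. This function is concave, differentiable and nonpositive. Hence $\Psi(S)=\mathrm{tr}\,\psi(S)$ is concave, with gradient $M$. By (7), $-L_0\le\Psi(S)\le0$.

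Deleting $i$ subtracts $\frac{|Q|}{N(|Q|-1)}(z_i-\bar z)(z_i-\bar z)^\top$ from $S$. By concavity, each deletion lowers $\Psi$ by more than $4L_0/N$. There are therefore fewer than $\lceil N/4\rceil$ deletions. ∎

**Lemma 18.** *At the end of Step 3, for every $v\ne0$, more than $\kappa N$ indices $i\in Q$ satisfy $v\cdot z_i\le v\cdot\bar z$.*

*Proof.* Scale $v$ so that $v^\top Sv=1$, and put $Y_i=v\cdot(z_i-\bar z)$. Then $\sum_QY_i=0$ and $\sum_QY_i^2=N$.

Write $v=v_1+v_2$, where $v_1$ is the projection onto the eigenspaces of $S$ with eigenvalue at most $\lambda_0/2$. On these eigenspaces, $M\succeq\frac12S^{-1}$. The stopping rule and Cauchy–Schwarz give $(v_1\cdot(z_i-\bar z))^2\le8L_0$ for all $i\in Q$. Also $\|v_2\|_2^2\le2/\lambda_0$.

Let $L_1=\ln(8/(\kappa\alpha))$. For large $K$, we have $\kappa N\ge1$ and $d+\ln^2n\le\kappa NL_1^2$. Fact 6 with $j=N$ gives $\|\bar z\|_2\le CL_1$. Applying it again with $j=\lceil\kappa N\rceil$ in the direction of $v_2$, we obtain
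$$\sum_{i\in E}Y_i^2\le\kappa NA^2\quad\text{for all }E\subseteq Q\text{ with }|E|\le\kappa N,\tag{8}$$
where $A=CL_1$. For small enough $\kappa_0$, we have $5\kappa A^2<1$.

Suppose at most $\kappa N$ of the $Y_i$ are nonpositive. By (8) and Cauchy–Schwarz, their absolute values sum to at most $\kappa NA$. Hence $\sum_Q|Y_i|\le2\kappa NA$, and at most $\kappa N$ indices have $|Y_i|>2A$. Applying (8) to those indices gives
$$N=\sum_QY_i^2\le\kappa NA^2+2A\cdot2\kappa NA<N,$$
a contradiction. ∎

*Proof of Proposition 11 for Algorithm 1.* Let $w'$ lie in the ball of radius $\gamma\rho^2/8$ around $w^*$. By Lemma 7 and (A), it flags at most $4\rho n\le\kappa N$ sampled pairs.

Consider a query $w$ that reaches Step 4, and put $v=\varsigma(w-w')$. Every $i\in Q$ not flagged by $w'$ satisfies $v\cdot z_i>0$. In particular, $v\neq 0$. By Lemma 18, one such index also satisfies $v\cdot z_i\le v\cdot\bar z$. Thus $\varsigma\bar z\cdot(w-w')>0$.

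Every cut is therefore nontrivial and retains this ball. The ellipsoid volume bound forces a return within $O(d^2\log\frac1\rho)$ steps, which is at most $Kd^2L$. By (A), the returned vector has fairness error at most $3\alpha/4+\rho\le\alpha$. It lies within $3\gamma$ of $w_0$. ∎

## D. Sample Complexity Lower Bound

We prove Theorem 10. Symbols introduced here are local, and constants may depend on $c_0$.

**The distributions.** For a large constant $K$, let $\beta=K\alpha\ln^5\frac1\alpha$. Choose $M$ with $\Pr(|N(0,1)|>M)=\beta$. For small $\alpha$, we have $2\le M\le\sqrt{2\ln(1/\alpha)}$.

Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and $1$ on $[1,\infty)$. Put
$$\phi(a)=\mathrm{sign}(a)\,\chi\big(M(|a|-M)\big),\qquad F(a,\xi)=\kappa\,\phi(a)\sin\xi .$$
Here $\kappa=\Theta(M^{-2})$ is small enough that $\kappa\le1$ and $\|\nabla^2F\|\le\frac12$ everywhere.

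Let $\mathcal V=\{\pm(t-1)^{-1/2}\}^{t-1}$. For $v\in\mathcal V$, draw independent $x_1,\xi\sim N(0,1)$, $z\sim N(0,I_{t-1})$ and $E_+,E_-\sim\mathrm{Exp}(1)$. Set
$$e_\pm=E_\pm\pm F(v\cdot z,\xi),\qquad s_\pm=e_\pm+(\|z\|_2^2+\xi^2)/4 .$$
The density of $(z,\xi,s_+,s_-)$ is proportional to $\exp(-s_+-s_-)$ on the set
$$\{s_\pm\ge(\|z\|_2^2+\xi^2)/4\pm F(v\cdot z,\xi)\}.$$
This set is convex by the Hessian bound, so the law is log-concave.

Negating both $z$ and $\xi$ preserves the law, so $z$ is uncorrelated with $s_\pm$. It is also independent of $\xi$. The law of $(\xi,s_+,s_-)$ does not depend on $v$. Hence one fixed affine map on these three coordinates makes $(x_1,z,\xi,s_+,s_-)$ isotropic for every $v$. Append standard Gaussian coordinates to reach dimension $d$, and call the result $\mu_v$. We keep describing points by their original coordinates. The quantities $e_\pm$ can be computed from a point without knowing $v$.

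**Targets, labels and metric.** Let $w_v=(\cos\theta,\,v\sin\theta,\,0)$, where $\theta$ is acute and $\sin\theta=c_0\epsilon$. Label each point by $\mathrm{sign}(x_1)$. Then $w_v$ is a $t$-sparse unit vector with error $\theta/\pi\le c_0\epsilon$.

Let $a_0=\phi^{-1}(0.25)$, $a_1=\phi^{-1}(0.35)$ and $b=c_0(a_1-a_0)/8=\Theta(1/M)$. The bound on $\epsilon$ ensures $\cos\theta\ge\frac34$ and $2M\sin\theta\le b/4$. Define
$$h_v(x)=(w_v\cdot x)\,\mathbf 1\{x\in\mathrm{supp}\,\mu_v\},\qquad \zeta(x,x')=\max\Big\{b\,\mathbf 1\{x\ne x'\},\ \max_{v\in\mathcal V}|h_v(x)-h_v(x')|\Big\}.$$
This is a metric, and $w_v$ has fairness error zero under $\mu_v$.

**Pairs that constrain the output.** Call a point *revealing* if $|\sin\xi|\ge\frac12$ and $e_++e_-\le\kappa/8$. On $\mathrm{supp}\,\mu_v$, we have $F(v\cdot z,\xi)\in[-e_-,e_+]$. So a revealing point in the supports of both $\mu_v$ and $\mu_{v'}$ satisfies
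$$|\phi(v\cdot z)-\phi(v'\cdot z)|\le\tfrac14.\tag{9}$$

Fix $v$. A pair $(x,x')$ of revealing points in $\mathrm{supp}\,\mu_v$ is *tight* if, for some $\varsigma\in\{\pm1\}$,
$$\varsigma\phi(v\cdot z)\in[0.6,0.7],\qquad\phi(v\cdot z')=0,\qquad-\varsigma x_1,\ \varsigma x_1'\in[b,2b].$$
A point is revealing with probability $\Theta(M^{-4})$, independently of $(x_1,z)$. The first condition above has probability $\Omega(\beta)$, and the second has probability $1-\beta$. Tight pairs therefore have probability $\Omega(\beta M^{-10})$, which exceeds $4\alpha$ for large $K$.

Take a tight pair with $\varsigma=1$, and any $v'\in\mathcal V$. By (9), $x\in\mathrm{supp}\,\mu_{v'}$ implies $a_1\le v'\cdot z\le2M$. Likewise, $x'\in\mathrm{supp}\,\mu_{v'}$ implies $|v'\cdot z'|\le a_0$. Whether or not the points lie in this support, it follows that
$$x_1\cos\theta+a_1\sin\theta\le h_{v'}(x)\le0\le h_{v'}(x')\le x_1'\cos\theta+a_0\sin\theta .$$
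The case $\varsigma=-1$ is symmetric. Hence every tight pair satisfies
$$\zeta(x,x')\le|x_1'-x_1|\cos\theta-8b\epsilon,\tag{10}$$
where we used that the right side exceeds $b$.

**A fair output correlates with $v$.** Let $\|\hat w-w_v\|_2\le\epsilon$, and write $\hat w_z$ for the block of $\hat w$ that multiplies $z$. Then $\hat w_1\ge\cos\theta-\epsilon$ and $\|\hat w_z\|_2\le2\epsilon$. On a tight pair,
$$\varsigma\hat w\cdot(x'-x)=\hat w_1|x_1'-x_1|-(\hat w_z\cdot v)\,|v\cdot(z-z')|+Y.$$
Here $Y$ is $\varsigma$ times a linear function of the differences in $\xi$, in $s_\pm$, in the part of $z$ orthogonal to $v$, and in the appended coordinates.

Consider two commuting involutions, each applied to both points of the pair. The first negates $x_1$, $v\cdot z$ and $\xi$. The second negates $\xi$ and exchanges $s_+$ with $s_-$. Both preserve $\mu_v\times\mu_v$ and tightness. The first reverses $\varsigma$, so it negates every term of $Y$ except the $\xi$ term. The second negates the $\xi$ term. Thus $Y$ sums to zero over the four images of a pair, and $\Pr(Y\ge0\mid\text{tight})\ge\frac14$.

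Tight pairs have $|x_1'-x_1|\le4b$ and $|v\cdot(z-z')|\le3M$. Suppose $\hat w_z\cdot v<b\epsilon/M$. Then every tight pair with $Y\ge0$ has
$$\varsigma\hat w\cdot(x'-x)\ge|x_1'-x_1|\cos\theta-7b\epsilon.$$
By (10), $\hat w$ is unfair on all these pairs, so $f(\hat w)>\alpha$. A successful learner must therefore achieve the event
$$\mathcal A=\{\|\hat w_z\|_2\le2\epsilon,\ \ \hat w_z\cdot v\ge b\epsilon/M\}.$$

**Information per instance.** Define $\mu_0$ like $\mu_v$, except that $e_+$ and $e_-$ are independent of each other and of the Gaussian coordinates, each with density
$$x\mapsto(1-\beta)\exp(-x)\,\mathbf 1\{x\ge0\}+\tfrac\beta2\exp(-|x|).$$
The KL divergence of $F+\mathrm{Exp}(1)$ from this density is at most $2\beta$ when $F=0$. For any $|F|\le\kappa$, it is at most $\kappa+2\beta+\kappa\ln(2/\beta)=O(1)$. This follows by bounding the density ratio separately on the two half-lines, the negative one having probability at most $\kappa$. Since $F\ne0$ with probability at most $\beta$, we get $\mathrm{KL}(\mu_v\|\mu_0)\le C\beta$.

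Draw $v$ uniformly from $\mathcal V$, and consider a learner that draws at most $n$ instances. The labels are a fixed function of the instances, so they carry no further information. With data from $\mu_v$, the event $\mathcal A$ has probability at least $\frac34$. With data from $\mu_0$, the output is independent of $v$. By symmetry and Hoeffding's inequality, $\mathcal A$ then has probability $P_0\le\min\{\frac12,\exp(-ct/M^4)\}$. The data processing inequality gives
$$Cn\beta\ge\max\Big\{\frac18,\ \frac34\ln\frac1{P_0}-\ln2\Big\}\ge\frac{ct}{M^4}.$$
Therefore $n\ge ct/(\alpha\ln^7\frac1\alpha)$. ∎

## E. Auxiliary Results

**Fact 1** (Lovász and Vempala, 2007; Balcan and Long, 2013). Let $x,x'$ be independent isotropic log-concave vectors. Orthogonal marginals of $x$, and the vector $(x-x')/\sqrt2$, are isotropic log-concave. For a unit vector $v$, the density of $v\cdot x$ is at most $1$, and $\Pr(|v\cdot x|>b)\le e^{1-b}$ for all $b\geq 0$. Two homogeneous halfspaces at angle $\theta$ disagree with probability at most $C\theta$.

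**Fact 2** (Klartag and Lehec, 2025; the slicing theorem in its form for densities). There is an absolute constant $C_1$ such that every isotropic log-concave density on $\mathbb R^j$ is at most $C_1^j$. Theorem 8 uses only the classical case $j=2$.

**Fact 3** (Plan and Vershynin, 2013, Lemma 3.1). If $\|v\|_2\le1$ and $\|v\|_1\le\sqrt j$ for an integer $j\geq 1$, then $v/2$ is a convex combination of $j$-sparse vectors of norm at most one.

**Fact 4** (Shalev-Shwartz, 2012, Theorem 2.11). Let $\Phi\ge0$ be $1$-strongly convex on a compact convex set $W$ with respect to a norm with dual $\|\cdot\|_*$. For any vectors $\ell_i$, let $w_i$ minimize $\Phi(w)+\sum_{j<i}\ell_j\cdot w$ over $W$. Then, for all $w\in W$,
$$\sum_i\ell_i\cdot(w_i-w)\le\Phi(w)+\sum_i\|\ell_i\|_*^2 .$$
For $q\ge2$, the regularizer of Algorithm 2 satisfies the hypothesis with $\|\cdot\|_*=\|\cdot\|_q$.

**Fact 5** (Goldberg and Jerrum, 1995; Li et al., 2001). A class defined by a constant number of constant-degree polynomial inequalities in $j$ real parameters has VC dimension $O(j)$. For a class of VC dimension at most $V\ge 1$ and $\rho\in(0,\frac12)$, take at least $C\frac V\rho\log\frac1\rho$ independent samples. With probability at least $0.9$, the true and empirical probabilities of every set in the class satisfy $P\le\frac32\hat P+\rho$ and $\hat P\le\frac32P+\rho$.

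**Fact 6** (Adamczak et al., 2010, Theorem 3.6). Let $z_1,\dots,z_n$ be i.i.d. isotropic log-concave vectors in $\mathbb R^d$. With probability at least $0.9$, for all $j\le n$, all sets $E$ of at most $j$ indices, and all unit vectors $v$,
$$\sum_{i\in E}(v\cdot z_i)^2\le C\Big(d+\ln^2n+j\ln^2\frac{2n}j\Big).$$
The cited theorem assumes $n\le e^{\sqrt d}$ and has no $\ln^2n$ term. The form above follows by appending $\lceil\ln^2n\rceil$ independent Gaussian coordinates to each $z_i$.
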